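# Exact Greedy Coordinate Descent for Sparse Minimization Is Exponential in the Square Root of the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We study greedy coordinate descent on smooth, strongly convex problems with a $k$-sparse solution and condition number $\kappa$. The method is known to reach relative error $\epsilon$ in $O(k\kappa\log(1/\epsilon))$ iterations if its iterates stay sparse. We determine its dimension-free complexity without that assumption. When each iteration makes the best single-coordinate move, the worst case is $k(1/\epsilon)^{(4+o(1))\sqrt\kappa}$ iterations as $k,\kappa\to\infty$. For the Gauss–Southwell rule with exact line search, the constant 4 becomes 2. Exact coordinate minimization is therefore exponentially slower, in the worst case, than a fixed step size. We also give an empirical risk minimization problem with $d$ features, a 2-sparse solution and $\kappa=O(\log^2 d)$ on which the method selects all $d-2$ irrelevant features before it halves the error.

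## 1. Introduction

Learning a linear predictor from $n$ samples commonly leads to the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^n\phi_i(a_i^\top x)+g(x)\Big\},\tag{1}$$

with convex losses $\phi_i$ and a strongly convex regularizer $g$. When the solution has only $k\ll d$ nonzero entries, one hopes that choosing coordinates greedily makes the number of iterations scale with $k$ rather than $d$.

Lei et al. (2017) base their doubly greedy primal-dual method on this idea. They support it, in their Section 4.1, with an estimate for a general smooth and strongly convex $f$. If the solution and the current iterate are both $k$-sparse, the best single-coordinate move shrinks the error by the factor $1-1/(8k\kappa)$.

Sparsity of the solution is a property of the problem, while sparsity of the iterates is something the algorithm has to maintain. We show that it can fail to do so, and we find the resulting cost.

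Section 2 gives the setting, earlier results and our main theorem. Section 3 describes the methods. Section 4 proves matching upper and lower bounds, and Section 5 gives an explicit hard instance of (1).

## 2. Formulation and related work

**Notations:** We write $e_j$ for a coordinate vector, $v(j)$ for an entry of $v$, $\|\cdot\|$ for the Euclidean norm, and $u_+=\max(u,0)$.

**Assumptions:** We use the setting of Lei et al. (2017, Section 4.1), with no assumption on the iterates.

- $f$ is differentiable and $\mu$-strongly convex.
- $f$ is coordinate-wise $L$-smooth: $|\nabla_jf(x+ue_j)-\nabla_jf(x)|\le L|u|$. We put $\kappa=L/\mu>1$.
- The minimizer $x^*$ has at most $k$ nonzero entries. We put $f^*=f(x^*)$.

### 2.1. Greedy rules

We compare three rules, each started at $x^{(0)}=0$.

- **MI** (maximum improvement) minimizes $f$ over all single-coordinate moves. This is the rule analyzed by Lei et al.
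- **GS-E** (Gauss–Southwell, exact) picks a largest $|\nabla_jf|$ and minimizes $f$ along that coordinate.
- **GS-F** picks the coordinate in the same way and uses the fixed step size $1/L$.

### 2.2. Related work

Nutini et al. (2015) prove the rate $1-\mu_1/L$ for these rules, where $\mu_1$ is the strong convexity constant in the $\ell_1$ norm. This can be as small as $\mu/d$. The sublinear rates of Locatello et al. (2018) and Karimireddy et al. (2019) involve the $\ell_1$ size of a level set, which also grows with $d$. Fang et al. (2020) study the screening effect of an $\ell_1$ penalty or sign constraints on greedy selection. Re-optimizing over all selected coordinates gives $O(k\kappa\log(1/\epsilon))$ rounds (Shalev-Shwartz et al., 2010), but each round is then a full subproblem.

For quadratics, MI is matching pursuit. DeVore & Temlyakov (1996) gave a dimension-free polynomial rate. The sharp decay of the residual norm is $t^{-0.182\ldots}$ (Sil'nichenko, 2004; Klusowski & Siegel, 2023). For general smooth convex functions, Temlyakov (2012) proves polynomial rates for Gauss–Southwell selection with short steps, and convergence with exact line search.

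None of these polynomial exponents deteriorates with $\kappa$, but they do not cover exact minimization of a non-quadratic function. In that case one can apply the estimate of Lei et al. with sparsity $k+t$ at iteration $t$, which gives $k(1/\epsilon)^{O(\kappa)}$ iterations. We know of no earlier lower bound whose exponent grows with $\kappa$. This leaves the question: *how fast is exact greedy coordinate descent when only the solution is sparse?*

### 2.3. Our Contribution

**Theorem 2.1. Main result (informal).** *As $k,\kappa\to\infty$, uniformly in $0<\epsilon\le1/2$, the worst-case number of iterations needed for relative error $\epsilon$, over all dimensions, is*

$$k\,(1/\epsilon)^{(4+o(1))\sqrt\kappa}\ \text{ for MI},\qquad k\,(1/\epsilon)^{(2+o(1))\sqrt\kappa}\ \text{ for GS-E}.$$

Thus MI can need $k\,16^{(1+o(1))\sqrt\kappa}$ iterations to halve the error, whereas GS-F needs $O(k\kappa)$. The rule that gains most in each iteration has the worst guarantee. The lower bounds involve no ties, and they hold even when the full gradient is $L$-Lipschitz.

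*Table 1. Iterations to reach relative error $\epsilon$.*

| Method | Iterations | Extra assumption |
|---|---|---|
| MI (Lei et al.) | $O(k\kappa\log\frac1\epsilon)$ | sparse iterates |
| All three rules (Nutini et al.) | $O(d\kappa\log\frac1\epsilon)$ | – |
| MI (Sil'nichenko) | $O((k\kappa/\epsilon)^{2.8})$ | quadratic $f$ |
| GS-F (Temlyakov's argument) | $O(k\kappa\,\epsilon^{-5})$ | – |
| **MI (here, tight)** | $k\,\epsilon^{-(4+o(1))\sqrt\kappa}$ | – |
| **GS-E (here, tight)** | $k\,\epsilon^{-(2+o(1))\sqrt\kappa}$ | – |
| Algorithm 2 | $O(k\kappa\log\frac{k\kappa}\epsilon)$ | – |

Our results concern greedy descent on a fixed objective. We do not analyze the coupled primal-dual iteration of Lei et al., and we do not determine the exact exponent at a fixed $\kappa$.

## 3. The greedy coordinate descent methods

**Algorithm 1** Greedy coordinate descent

1. Set $x^{(0)}=0$.
2. For $t=0,1,\dots$, set $x^{(t+1)}=x^{(t)}+ue_j$, where
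   - MI takes $(j,u)\in\arg\min f(x^{(t)}+ue_j)$;
   - GS-E takes $j\in\arg\max|\nabla_jf(x^{(t)})|$ and the best $u$;
   - GS-F takes $j$ as GS-E does, and $u=-\nabla_jf(x^{(t)})/L$.

### 3.1. A variant that keeps its iterates sparse

Single-coordinate moves can achieve the hoped-for rate if they are charged for leaving zero. The following method combines the lattice steps of Zhao & Yu (2007) with the penalty continuation of Xiao & Zhang (2013). We include it to show that the lower bounds come from the rules and not from the problem class. Write $\Phi_\lambda=f+\lambda\|\cdot\|_1$.

**Algorithm 2** Greedy coordinate descent with a shrinking penalty

1. Set $x=0$ and $\lambda=\|\nabla f(0)\|_\infty$.
2. Put $h=\lambda/(2L)$, and let $x'$ minimize $\Phi_\lambda$ among the points $x\pm he_j$.
3. If $\Phi_\lambda(x')\le\Phi_\lambda(x)-\lambda h/4$, set $x\leftarrow x'$. Otherwise halve $\lambda$. Return to step 2.

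**Proposition 3.1.** *Algorithm 2 reaches relative error $\epsilon$ in $O(k\kappa\log(2k\kappa/\epsilon))$ iterations, and all its iterates are $O(k\kappa)$-sparse.*

*Proof.* We always have $x\in h\mathbb Z^d$. When $\lambda$ is about to be halved, coordinate-wise smoothness and $Lh^2/2=\lambda h/4$ give

$$|\nabla_jf(x)|\le\tfrac32\lambda\ \text{ for all }j,\qquad \operatorname{sign}(x(j))\nabla_jf(x)\le-\tfrac\lambda2\ \text{ if }x(j)\ne0.$$

Let $v=x-x^*$ and $S=\operatorname{supp}x^*$. From $f(x)-f^*\le\langle\nabla f(x),v\rangle-\frac\mu2\|v\|^2$ we obtain

$$f(x)-f^*+\tfrac\lambda2\|v\|_1\le2\lambda\|v_S\|_1-\tfrac\mu2\|v\|^2\le2k\lambda^2/\mu.\tag{2}$$

So $\Phi_{\lambda/2}(x)\le\Phi_{\lambda/2}(x^*)+2k\lambda^2/\mu$. Strong convexity also gives $\min\Phi_{\lambda/2}\ge\Phi_{\lambda/2}(x^*)-k\lambda^2/(8\mu)$. Each move of the next stage gains at least $\lambda^2/(32L)$, so that stage makes at most $68k\kappa$ moves.

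The first stage makes no move, and its $\lambda$ satisfies $\lambda^2\le2L(f(0)-f^*)$. The iteration bound now follows from (2). By (2), each stage also ends with at most $\|v\|_1/h\le8k\kappa$ nonzero entries outside $S$. ∎

## 4. Convergence Analysis

**Definition 4.1.** *The gap at iteration $t$ is $\delta_t=f(x^{(t)})-f^*$, and the gain is $\Delta_t=\delta_t-\delta_{t+1}$.*

**Theorem 4.2.** *Let $\rho=2\sqrt\kappa$ for MI, $\rho=\sqrt\kappa+1$ for GS-E, and $\rho=2$ for GS-F. In every dimension,*

$$\delta_t\le\delta_0\Big(1+\frac{(2\rho+1)\,t}{4k\kappa}\Big)^{-1/(2\rho+1)}.$$

**Theorem 4.3.** *Let $c=4$ for MI and $c=2$ for GS-E. For each $\eta\in(0,1)$ there are $k_0,\kappa_0$ with the following property. For all $k\ge k_0$, $\kappa\ge\kappa_0$ and $d>k$, there is a 1-strongly convex $f$ on $\mathbb R^d$, with $\kappa$-Lipschitz gradient and a $k$-sparse minimizer, on which the first $d-k$ iterations have no ties and*

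$$\delta_t\ge\delta_0\,(2+2t/k)^{-1/((c-\eta)\sqrt\kappa)}>0\qquad(0\le t\le d-k).$$

Solving both bounds for $t$ gives Theorem 2.1. Factors polynomial in $\kappa$ are absorbed in the exponent because $\epsilon\le1/2$.

### 4.1. Proof of the upper bound

We use the path-length argument of DeVore & Temlyakov (1996), in the convex form of Temlyakov (2012). The additional ingredient is a bound on how far an exact step can travel for a given gain. Put $G_t=\|\nabla f(x^{(t)})\|_\infty$ and $\ell_t=\|x^{(t+1)}-x^{(t)}\|$.

**One step.** We claim that

$$\Delta_t\ge G_t^2/(2L),\qquad G_t\ell_t\le\rho\Delta_t.\tag{3}$$

The first inequality is the usual descent estimate. For GS-F it implies the second. For MI, multiply $G_t\le\sqrt{2L\Delta_t}$ by $\ell_t\le\sqrt{2\Delta_t/\mu}$, which follows from exact minimization and strong convexity.

For GS-E we have $\mu\ell_t\le G_t\le L\ell_t$. At distance $u\in[0,\ell_t]$ along the step, the downward slope is at least $\max\{G_t-Lu,\ \mu(\ell_t-u)\}$. Integrating,

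$$\Delta_t\ge\frac{G_t^2-2\mu G_t\ell_t+\mu L\ell_t^2}{2(L-\mu)}\ge\frac{\sqrt{\mu L}-\mu}{L-\mu}\,G_t\ell_t=\frac{G_t\ell_t}{\sqrt\kappa+1}.$$

**Many steps.** We may assume the gaps are positive. Let $b_t=\|x^*\|_1+\sum_{s<t}\ell_s$ and $\varepsilon_t=\delta_t/\delta_0$. Convexity gives $\delta_t\le G_tb_t$, so (3) yields

$$\frac{\delta_{t+1}}{\delta_t}\le1-\frac{\ell_t}{\rho b_t}\le\Big(\frac{b_t}{b_{t+1}}\Big)^{1/\rho}.$$

Hence $b_t\le b_0\varepsilon_t^{-\rho}$. Since $b_0^2\le2k\delta_0/\mu$, the first part of (3) gives

$$\varepsilon_t-\varepsilon_{t+1}\ge\frac{\delta_t^2}{2Lb_t^2\delta_0}\ge\frac{\varepsilon_t^{2\rho+2}}{4k\kappa}.$$

By convexity of $u\mapsto u^{-(2\rho+1)}$, each iteration increases $\varepsilon_t^{-(2\rho+1)}$ by at least $(2\rho+1)/(4k\kappa)$. This proves Theorem 4.2. ∎

### 4.2. Proof of the lower bound

For MI, the construction makes (3) nearly tight as follows. A new irrelevant coordinate has curvature about $\mu$, so a small gain moves it far from zero. Later it has curvature $L$, so it can carry a large partial derivative without offering a larger gain. Old errors are removed in small installments, which use a negligible share of the total gain.

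We prescribe the iterates, gradients and values, and then interpolate. Part (a) below is the interpolation theorem of Taylor et al. (2017). Part (b) controls entire coordinate lines, as the MI rule requires.

**Lemma 4.4.** *Let $M>0$, and let $(v_t,g_t,F_t)$ be a finite family of points, gradients and values. Put $p_t=g_t-v_t$, $z_t=v_t-p_t/M$ and*

$$Q_{ts}=F_s-F_t-\langle g_t,v_s-v_t\rangle-\tfrac12\|v_s-v_t\|^2-\tfrac1{2M}\|p_s-p_t\|^2.$$

*If all $Q_{ts}\ge0$, there is a 1-strongly convex $F$ with $(M+1)$-Lipschitz gradient such that:*

*(a) $F(v_t)=F_t$ and $\nabla F(v_t)=g_t$ for all $t$.*

*(b) If $t,j$ satisfy $Q_{ts}+\frac M{M+1}g_t(j)(z_s-z_t)(j)\ge0$ for all $s$, then*
$$\min_uF(v_t+ue_j)=F_t-\frac{g_t(j)^2}{2(M+1)}.$$

*Proof.* Let $c_t=F_t-\frac12\|v_t\|^2-\frac1{2M}\|p_t\|^2$. Expanding the squares gives $Q_{ts}=c_s-c_t-\langle p_t,z_s-z_t\rangle$. Let $\chi$ be the lower convex envelope of the points $(z_s,c_s)$, and set

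$$F(v)=\tfrac12\|v\|^2+\min_z\big\{\chi(z)+\tfrac M2\|v-z\|^2\big\}.$$

The second term is a Moreau envelope, so it is convex with $M$-Lipschitz gradient.

Suppose $c_s\ge c_t+\langle p,z_s-z_t\rangle$ for all $s$. Then $\chi(z_t)=c_t$ and $p\in\partial\chi(z_t)$. Hence at $v=z_t+p/M$, the function $F$ has the same value and gradient as the quadratic $\frac12\|v\|^2+c_t+\frac M2\|v-z_t\|^2$.

Taking $p=p_t$ proves (a). Under the hypothesis of (b) we may take $p=p_t-\frac M{M+1}g_t(j)e_j$. Then $v=v_t-g_t(j)e_j/(M+1)$, where $\nabla_jF$ vanishes and $F$ has the stated value. ∎

**Parameters.** Let $\theta=0$ for MI and $\theta=1$ for GS-E. Fix a large integer $q$, let $k\ge q^4$, and put

$$M=\kappa-1,\qquad\sigma=\sqrt M,\qquad\alpha=\frac{(1+\theta)(1+q^{-1/4})}{4\sigma},\qquad\ell_t=t^{-(1+\alpha)/2}.$$

We take $\sigma$ large in terms of $q$. In particular, $\sigma\ge q^2$ and $q^\alpha\le1+1/q$. Constants in $O(\cdot)$ are absolute, and those in $O_q(\cdot)$ depend only on $q$. Note that $\sigma\le1/\alpha\le4\sigma$ and $t\ell_t^2=t^{-\alpha}$.

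**Points.** Let $a_t=\lceil t/q^2\rceil$. Recursively, call a time $t\ge1$ *erasing* if $q\mid t$ and $a_t$ is a writing time. Otherwise call it *writing*. Start from $v_1=0$ and set

$$v_{t+1}=\begin{cases}v_t+\ell_te_t,& t\text{ writing},\\ v_t-(\ell_{a_t}/q)\,e_{a_t},& t\text{ erasing}.\end{cases}$$

Let $i_t$ be the coordinate changed at time $t$. A written coordinate $j$ returns to zero in $q$ installments, at the multiples of $q$ in $(q^2(j-1),q^2j]$. So $v_t\ge0$ is supported in $[a_t,t)$, and $v_t(j)=\ell_j$ for each writing $j\in(a_t,t)$. For $t\ge k$,

$$\ell_{a_t}/q=(1+O(1/q))\,\ell_t.\tag{4}$$

**Gradients.** Let $r(u)=\min(1,u/q)$. For $k\le t\le d$ and $1\le j\le d$, define

$$g_t(j)=\begin{cases}0,&j<a_t,\\ 2\sigma\ell_t\cdot\mathbf 1[t\text{ erasing}],&j=a_t,\\ \sigma\ell_t\,r(t-1-j),&a_t<j<t,\\ -\sqrt\sigma\,\ell_j-\theta\sigma\ell_t\,(1-r(j-t)),&j\ge t.\end{cases}\tag{5}$$

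In particular $\|g_t\|_\infty\le2\sigma\ell_t$.

**Values.** Call $\tau$ *special* if $\tau\equiv0$ or $-1\pmod q$. Let $\omega_\tau=\sqrt q$ at special times, and $\omega_\tau=\frac{1+\theta}2+q^{-1/2}$ otherwise. Set

$$F_t=\sum_{\tau=t}^\infty\omega_\tau\ell_\tau^2.$$

The weights have period $q$ and mean $\bar\omega=\frac{1+\theta}2+O(q^{-1/2})$. Comparing each period with an integral gives

$$\bar\omega(t+q)^{-\alpha}/\alpha\le F_t\le\bar\omega(t-q)^{-\alpha}/\alpha.\tag{6}$$

We add an index $*$ with $v_*=g_*=0$ and $F_*=0$, and with $i_*$ arbitrary.

**The condition to verify.** For distinct $s,t\in\{k,\dots,d,*\}$, define

$$P_{ts}(j)=-g_t(j)\,(v_s-v_t)(j),\qquad\Gamma_{ts}=\sum_jP_{ts}(j)-\max_{j\ne i_t}P_{ts}(j)_+,$$

$$D_{ts}=\tfrac12\|v_s-v_t\|^2+\tfrac1{2M}\|p_s-p_t\|^2+\tfrac{1-\theta}M\|g_t\|_\infty\|p_s-p_t\|_\infty.$$

Thus $\Gamma_{ts}$ is the sum of the $P_{ts}(j)$ with at most one term deleted, and that term is never the one for $i_t$. We will prove

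$$F_s-F_t+\Gamma_{ts}\ge D_{ts}.\tag{7}$$

This implies $Q_{ts}\ge0$. When $\theta=0$, it also implies the hypothesis of Lemma 4.4(b) for every $j\ne i_t$.

**Lemma 4.5.** *Let $s,t\in\{k,\dots,d\}$ be distinct, with $m=\min(s,t)$ and $w=|s-t|$.*

*(a) $D_{ts}=O_q(\min(w,m)\,\ell_m^2)$. Also $D_{t*}$ and $D_{*t}$ are $O_q(t^{-\alpha})$.*

*(b) If $s<t\le s+3$, then $D_{ts}\le F_s-F_t$.*

*Proof.* (a) By (4), $\|v_t\|_\infty=O_q(\ell_t)$, so $\|v_t\|^2=O_q(t^{-\alpha})$. Since $\sum_{j\ge t}\ell_j^2=O(\sigma t^{-\alpha})$, (5) gives $\|g_t\|^2=O(\sigma^2t^{-\alpha})$. The last term of $D_{ts}$ is $O_q(\ell_m^2)$. These bounds settle the case $w\ge m$, and likewise the pairs involving $*$.

Suppose $w<m$. The set $[a_m,a_{m+w}]\cup[m-q-1,\,m+w+q]$ contains $O_q(w)$ coordinates. On it, the entries of $v_s,v_t$ are $O_q(\ell_m)$ and those of $g_s,g_t$ are $O(\sigma\ell_m)$. Outside it, $v_s$ and $v_t$ agree. There the gradients differ in at most $m$ coordinates, each by $\sigma(\ell_m-\ell_{m+w})\le\sigma\ell_mw/m$. Summing squares proves (a).

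(b) If $\tau$ is not special, then $\tau$ and $\tau+1$ are writing times and $a_{\tau+1}=a_\tau$. By (5),

$$p_{\tau+1}-p_\tau=\theta\sigma\ell_\tau e_\tau+\xi_\tau.$$

Here $\xi_\tau$ has $O(q)$ entries of size $O(\sigma\ell_\tau/q)$ and at most $\tau$ further nonzero entries, of size $O(\sigma\ell_\tau/\tau)$. Hence $\|\xi_\tau\|_\infty=O(\sigma\ell_\tau/q)$ and $\|\xi_\tau\|^2=O(\sigma^2\ell_\tau^2/q)$. If $[s,t)$ contains no special time, it follows that

$$D_{ts}\le\Big(\frac{1+\theta}2+O(1/q)\Big)\sum_{\tau=s}^{t-1}\ell_\tau^2\le F_s-F_t.$$

At a special time, $v$ moves by $O(\ell_\tau)$, and at most two more gradient entries change, by $O(\sigma\ell_\tau)$ each. So if $[s,t)$ contains a special time, then $D_{ts}=O(\ell_t^2)\le\sqrt q\,\ell_t^2\le F_s-F_t$. ∎

**Verification of (7).** There are four cases.

*Case 1: $t=*$.* Here $\Gamma_{ts}=0$. By (6), $F_s$ is of order $\sigma s^{-\alpha}$, which exceeds $D_{*s}=O_q(s^{-\alpha})$.

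*Case 2: $s=*$, or $s>t$ and $a_s\ge t$.* Then $v_s$ vanishes below coordinate $t$. All $P_{ts}(j)$ are nonnegative, and

$$P_{ts}(j)=\sigma\ell_t\ell_j\qquad\text{for } a_t<j<t-q,\ q\nmid j.$$

We have $\ell_j\ge t^{-\alpha/2}j^{-1/2}$, and the sum of $j^{-1/2}$ over these indices is $(2-O(1/q))\sqrt t$. By (4), deleting one of these terms loses $O(q\sigma\ell_t^2)=O(\sigma t^{-\alpha}/q^3)$. Together with (6), this gives

$$\Gamma_{ts}\ge(2-O(1/q))\,\sigma t^{-\alpha},\qquad F_t\le\frac{2+O(q^{-1/2})}{1+q^{-1/4}}\,\sigma t^{-\alpha}.$$

The left side of (7) is therefore at least $q^{-1/4}\sigma t^{-\alpha}$, which exceeds $D_{ts}=O_q(t^{-\alpha})$. This is the case that determines $\alpha$.

*Case 3: $s=t+w>t$ and $a_s<t$.* Below coordinate $t$ we have $g_t\ge0$ and $v_s\le v_t$. From coordinate $t$ on we have $g_t\le0$ and $v_s\ge v_t$. So all $P_{ts}(j)$ are nonnegative.

Moreover $P_{ts}(j)\ge\sqrt\sigma\,\ell_s^2$ for $j=i_t$ and for every writing $j\in(t,s)$. After the deletion, at least $\max(1,\lfloor(w-1)/2\rfloor)\ge w/4$ of these terms remain. Thus $\Gamma_{ts}\ge\sqrt\sigma\,w\ell_s^2/4$.

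Since $s<q^2t$, we have $\ell_t=O_q(\ell_s)$. Hence $F_t-F_s+D_{ts}=O_q(w\ell_s^2)$, and (7) holds for large $\sigma$.

*Case 4: $s=t-w<t$.* Only the term for $j=a_t$ can be negative, and only when $t$ is erasing. In that event, at most $\min(q,\lfloor w/q\rfloor)$ installments of this coordinate fall in $[s,t)$. By (4),

$$P_{ts}(a_t)\ge-3\sigma\ell_t^2\min(q,\lfloor w/q\rfloor).\tag{8}$$

If $w\le3$, then $\Gamma_{ts}\ge0$, and Lemma 4.5(b) gives (7).

Otherwise let $w'=\min(w,\lfloor t/2\rfloor)$. For $1\le u<w'$, the index $j=t-1-u$ contributes at least $\sigma\ell_t^2r(u)$ unless $q\mid j$.

- If $w'<q$, the right side of (8) is zero. At least $w'-3\ge w'/4$ of these terms remain after the deletion, and each is at least $\sigma\ell_t^2/q$.
- If $w'\ge q$, then $\sum_{u=1}^{w'-1}r(u)\ge(w'-1)/2$. In units of $\sigma\ell_t^2$, the multiples of $q$, the deletion and (8) together cost at most $4w'/q+2$.

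Either way, $\Gamma_{ts}\ge\sigma w'\ell_t^2/(4q)$. If $w\le t/2$, this exceeds $D_{ts}=O_q(w\ell_t^2)$. If $w>t/2$, then

$$F_s-F_t+\Gamma_{ts}\ge\frac{s^{-\alpha}-t^{-\alpha}}{2\alpha}+\frac{\sigma t^{-\alpha}}{12q}\ge\frac{\sigma s^{-\alpha}}{12q},$$

which exceeds $D_{ts}=O_q(s^{-\alpha})$. This completes the proof of (7).

**The algorithm follows the prescribed points.** Take $F$ from Lemma 4.4 and let $f(x)=F(x+v_k)$. Its minimizer is $-v_k$, which is $k$-sparse, and $f^*=0$.

By (5), $g_{t+1}(i_t)=0$. So exact minimization from $v_t$ along coordinate $i_t$ leads to $v_{t+1}$. It remains to check that $i_t$ is selected.

- For GS-E, (5) shows that $|g_t(i_t)|$ is strictly larger than every other $|g_t(j)|$.
- For MI, each $j\ne i_t$ has $|g_t(j)|\le\sigma\ell_t$. By Lemma 4.4(b), its gain is less than $\ell_t^2/2$. The gain of $i_t$ is $\omega_t\ell_t^2>\ell_t^2/2$.

Therefore $\delta_t=F_{k+t}$ for $0\le t\le d-k$, and (6) gives

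$$\frac{\delta_t}{\delta_0}\ge\Big(\frac{k+t+q}{k-q}\Big)^{-\alpha}\ge(2+2t/k)^{-\alpha}.$$

For $q$ and then $\kappa$ large enough, $1/\alpha\ge(c-\eta)\sqrt\kappa$. This proves Theorem 4.3. ∎

## 5. An explicit empirical risk instance

The function in Theorem 4.3 is an interpolant and need not have the form (1). The exponential behavior also occurs for (1), with hinge-type losses and $k=2$, though with a smaller constant in the exponent. For $k=1$, MI finishes in one iteration.

**Theorem 5.1.** *For infinitely many $d$, there is an instance of (1) with $g=\frac12\|\cdot\|^2$, smooth convex losses, a 2-sparse solution and $\sqrt\kappa\le8\log_2d+64$, on which MI behaves as follows. Under any tie-breaking, its first $d-2$ iterations make all $d-2$ irrelevant coordinates nonzero, and $\delta_{d-2}>\delta_0/2$.*

By Theorem 4.2, GS-F halves the error on this instance in $O(\log^2d)$ iterations.

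*Proof.* **Construction.** Fix an integer $W\ge2$. Put $\Lambda=W+3$, $h_0=1$, $h_m=2^{1-m}$ for $m\ge1$, and $\zeta_m=0.4h_m$. The coordinates of $v$ consist of blocks $B_0,\dots,B_W$, with $|B_m|=h_m^{-2}$, and single coordinates $z_2,\dots,z_W$. Let $y_m=h_m\sum_{j\in B_m}v(j)$.

Let $\psi_c(u)=\int_0^u\min(c,\xi_+)\,d\xi$. This is a smooth hinge, and a squared hinge when $c=\infty$. Define

$$\begin{aligned}F(v)={}&\tfrac12\|v\|^2+\psi_1\Big(\Lambda y_0-\sum_{m=0}^Wy_m-2\sum_{m=2}^W\zeta_mz_m\Big)\\&+\sum_{m=2}^W\psi_{\zeta_m}\Big(z_m+\frac\Lambda{\zeta_m}(y_{m-1}-y_{m-2})\Big)\\&+\sum_{m=0}^{W-1}\sum_{j\in B_m}\psi_\infty\big(8\Lambda(h_my_{m+1}-v(j))\big).\end{aligned}$$

Every term is nonnegative and vanishes at $v=0$, so $v=0$ is the minimizer. Substitute $v(j)=1-x(j)$ on the two coordinates of $B_0\cup B_1$, and $v(j)=x(j)$ elsewhere. This gives an instance of (1), with one additional linear loss, whose solution is 2-sparse.

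Each $\psi_c'$ is 1-Lipschitz. Summing the squared coefficients of any one coordinate gives

$$L\le1+(1+25+100+64+64)\Lambda^2\le256\Lambda^2.$$

Since $\mu=1$ and $d\ge4^{W-1}$, the bound on $\kappa$ follows.

**Trajectory.** Call $j\in B_m$ *raised* if $v(j)=h_m$, and call $z_m$ raised if $z_m=\zeta_m$. Initially $B_0$ and $B_1$ are raised and all other coordinates of $v$ are zero. We claim that MI runs through phases $m=2,\dots,W$. In phase $m$ it raises the coordinates of $B_m$ one at a time, and then $z_m$.

Consider a state in phase $m$. The argument of the first loss is at least 1, so its slope is 1. In the second line of $F$, the terms with index $m'<m$ have slope $\zeta_{m'}$ and the others have slope zero. All terms in the third line have slope zero. The multiples of $\Lambda$ in the gradient therefore telescope to $\Lambda\nabla y_{m-2}$. The available gains are as follows.

- Raised coordinates outside $B_{m-2}$ have partial derivative zero and offer no gain.
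- A coordinate $j\in B_{m-2}$ has partial derivative $\Lambda h_{m-2}$, and its own squared hinge has argument exactly zero. By convexity of the other terms, lowering it by $u$ gains at most $\Lambda h_{m-2}u-32\Lambda^2u^2\le h_{m-2}^2/128\le h_m^2/8$.
- For $m'>m$, the coordinates of $B_{m'}$ have partial derivative $-h_{m'}$, and $z_{m'}$ has partial derivative $-2\zeta_{m'}$. By strong convexity, each gains at most $h_m^2/8$.
- Along an unraised coordinate of $B_m$, the function changes by $u^2/2-h_mu$ for $u\in[0,h_m]$. Its minimizer is $h_m$, with gain $h_m^2/2$.
- Along $z_m$, the function changes by $u^2-2\zeta_mu$ for $u\in[0,\zeta_m]$. Its minimizer is $\zeta_m$, with gain $0.16h_m^2$.

Since $1/2>0.16>1/8$, the claim follows by induction. The phases take $d-2$ iterations and gain $(W-1)/2+\sum_{m=2}^W\zeta_m^2<W/2$ in total, while $\delta_0=W+3/2$. ∎

The same trajectory occurs with $\ell_1+\ell_2$ regularization. For any $\lambda>0$, add $\lambda(\|x\|_1-\sum_jx(j))$ and absorb its linear part into the linear loss. The added function is nonnegative and vanishes at the solution and along the trajectory, so MI makes the same choices.
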